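# SHARP CONSTANTS FOR NESTEROV–TODD RECENTERING IN THE MONOTONE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the monotone semidefinite linear complementarity problem, Achache and Boudiaf showed that about $\frac{24}{5}\delta^2$ damped Nesterov–Todd steps recenter a point of proximity $\delta$. We prove that with the best step sizes the worst-case number is $(\frac12+o(1))\delta^2$ as $\delta\to\infty$, and that a single problem of order three attains it. We also find the worst-case cost of a barrier update $\mu:=(1-\theta)\mu$ under the best step sizes in $(0,1]$. For a central starting point, a fixed proximity threshold, $\theta$ bounded away from $1$ and $n\theta^2\to\infty$, this cost is $(1+o(1))c(\theta)n$ with an explicit function $c$. Exact line search has a strictly larger worst-case constant.

**MSC 2020.** 90C22, 90C33, 90C51.

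**Keywords.** Semidefinite linear complementarity problems, interior point methods, long-update algorithms, lower bounds, sharp constants.

## 1. INTRODUCTION

Write $\mathbb S^n$ for the real symmetric matrices of order $n\ge2$, with inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)$. Take $Q\in\mathbb S^n$ and a linear map $L:\mathbb S^n\to\mathbb S^n$ that is monotone, meaning $\langle Z,L(Z)\rangle\ge0$ for all $Z$. The semidefinite linear complementarity problem (SDLCP) asks for $X,Y$ with

$$Y=L(X)+Q,\qquad X\succeq0,\qquad Y\succeq0,\qquad XY=0.\tag{1}$$

Path-following methods for (1) go back to Kojima, Shindoh and Hara [5]. Achache and Boudiaf [1], adapting an analysis of Peng, Roos and Terlaky [8], studied the method that multiplies the barrier parameter by $1-\theta$ and then takes Nesterov–Todd (NT) steps until a proximity $\delta$ falls below a threshold $\tau\ge1$. They showed that each step can lower $\delta^2$ by $5/24$. Up to rounding, this bounds the cost of recentering from proximity $\delta_0$, and the cost of one update, by

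$$\frac{24}{5}(\delta_0^2-\tau^2)\qquad\text{and}\qquad\frac{6\theta}{5(1-\theta)}\bigl(n\theta+4\tau\sqrt n+4\tau^2\bigr).\tag{2}$$

The closest lower bounds that we know concern linear programming. Todd and Ye [10] showed that long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee–Minty cubes give bounds of order $n^{1/2-o(1)}$ for methods that follow the central path closely [4, 7]. The exponential bound of [2] involves an extremely large reduction of the gap. None of these results identifies a leading constant.

Our aim is to find how far (2) can be improved by the choice of step sizes. We obtain two answers.

- As $\delta_0\to\infty$, the first bound can be replaced by $\frac12(\delta_0^2-\tau^2)+o(\delta_0^2)$, and by nothing smaller, already for $n=3$ (Theorem 7).
- Let $\tau$ be fixed, $\theta$ bounded away from $1$ and $n\theta^2\to\infty$. For a central start and step sizes in $(0,1]$, the second bound can be replaced by $(1+o(1))c(\theta)n$, and by nothing smaller (Theorem 8). Here

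$$c(\theta)=\frac{\sinh^2 2\sigma}{32}-\frac{\log\cosh\sigma}{4},\qquad\text{where}\quad\sigma+\frac{\sinh2\sigma}{4}=\operatorname{artanh}\sqrt\theta.\tag{3}$$

In the second setting, exact line search on $\delta$ can need at least $(1-o(1))\tilde c(\theta)n$ steps per update, where

$$\tilde c(\theta)=\frac18\Bigl(\frac{\theta}{1-\theta}+\log(1-\theta)\Bigr)>c(\theta).$$

The coefficients of $n$ compare as follows.

| | $\theta\to0$ | $\theta=0.5$ | $\theta=0.99$ | $\theta\to1$ |
|---|---|---|---|---|
| bound (2) | $6\theta^2/5$ | $0.6$ | $117.6$ | $\frac{6}{5(1-\theta)}$ |
| $\tilde c(\theta)$ | $\theta^2/16$ | $0.0384$ | $11.8$ | $\frac{1}{8(1-\theta)}$ |
| $c(\theta)$ | $\theta^2/27$ | $0.0195$ | $1.26$ | $\frac18\log^2\frac1{1-\theta}$ |

The constants come from the following fact. In one step, the whole linearization error can fall on the smallest eigenvalue of $XY$. Over many steps, the error cannot push that eigenvalue to zero unless the second smallest goes down too. The worst case therefore shares the error between two eigenvalues, and our example does exactly this.

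The example uses two older ideas. One is to steer the path with many identical variables, as in [4]. The other is the curvature of the $2\times2$ cone, which Muramatsu and Vanderbei [6] used against affine scaling.

Section 2 estimates a single step. Section 3 contains the analysis over many steps, the example and the iteration bounds. Section 4 lists open questions.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm and $e_i$ for the unit vectors. A matrix is $O(v)$ if its Frobenius norm is.

## 2. THE PROXIMITY AND THE NESTEROV–TODD STEP

A pair is *strictly feasible* if $Y=L(X)+Q$ and $X,Y\succ0$. It is the *$\mu$-center* if also $XY=\mu I$. Let $w_1\le\dots\le w_n$ be the eigenvalues of $XY/\mu$, and put $\bar w=(w_1+w_2)/2$. The proximity of [1] is given by

$$\delta^2=\sum_i\psi(w_i),\qquad\psi(w)=\frac{(w-1)^2}{4w}.$$

The function $\psi$ is convex on $(0,\infty)$.

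Let $D\succ0$ satisfy $DYD=X$. The NT direction is the unique solution of

$$\Delta Y=L(\Delta X),\qquad\Delta X+D\,\Delta Y\,D=\mu Y^{-1}-X.\tag{4}$$

It is invariant under the changes of variables $(X,Y)\mapsto(TXT^T,T^{-T}YT^{-1})$ [9], which also preserve monotonicity. A step of size $\alpha$ leads to $(X+\alpha\Delta X,Y+\alpha\Delta Y)$. Quantities at the new point carry a plus sign.

Dividing $X,Y,Q$ by $\sqrt\mu$, we may assume $\mu=1$ while $\mu$ stays fixed. Put

$$V=D^{-1/2}XD^{-1/2},\quad D_X=D^{-1/2}\Delta XD^{-1/2},\quad D_Y=D^{1/2}\Delta YD^{1/2},\quad E=\tfrac12(D_X-D_Y).$$

Then $V^2$ has eigenvalues $w_i$, and $D_V:=D_X+D_Y=V^{-1}-V$ has norm $2\delta$. Let $\tilde D=\frac14D_V^2-E^2$. Since $\langle D_X,D_Y\rangle\ge0$,

$$\|D_X\|,\|D_Y\|\le2\delta,\qquad\|E\|\le\delta,\qquad\|\tilde D\|_1\le2\delta^2,\qquad\operatorname{Tr}\tilde D\ge0.$$

With $M=V+\frac\alpha2D_V$, the new scaled point is $(M+\alpha E,M-\alpha E)$. The symmetric part of the product of these two matrices is

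$$S=M^2-\alpha^2E^2=(1-\alpha)V^2+\alpha I+\alpha^2\tilde D.$$

Taking traces gives

$$\sum_i(w_i^+-1)\ge(1-\alpha)\sum_i(w_i-1).\tag{5}$$

**LEMMA 1.** *Let $0<\alpha\le1$ and $(1-\alpha)w_1+\alpha-\alpha^2\delta^2>0$. Then the new point is strictly feasible, and*

$$w_1^+\ge(1-\alpha)w_1+\alpha-\alpha^2\delta^2,\tag{6}$$

$$\bar w^+\ge(1-\alpha)\bar w+\alpha-\tfrac12\alpha^2\delta^2.\tag{7}$$

*Moreover, $\sum_if(w_i^+)\le\operatorname{Tr}f(S)$ for every convex function $f$ on $(0,\infty)$.*

*Proof.* We have $S\succeq(1-\alpha)V^2+\alpha I-\alpha^2E^2$. The right side of (6) is concave in $\alpha$, so $S\succ0$ for all step sizes in $[0,\alpha]$. Hence $M\pm\alpha E$ stay nonsingular along the step, and so remain positive definite.

Their product has the real eigenvalues $w_i^+$. By Schur triangularization there is an orthonormal basis $(g_i)$ with $w_i^+=g_i^TSg_i$. Now (6) and (7) follow from $\sum_ig_i^TE^2g_i\le\delta^2$ and Ky Fan's minimum principle [3]. The last claim is Jensen's inequality. $\square$

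For $\xi\ge1$ define

$$G(\xi)=\sum_i\psi\Bigl(1+\frac{w_i-1}{\xi}\Bigr).$$

This function is nonincreasing, $G(1)=\delta^2$, and convexity gives $G(\xi)\le\delta^2/\xi$. Part (i) of the next lemma is essentially the argument of [1, 8].

**LEMMA 2.** (i) *Let $\delta\ge1$, $0<\eta\le\frac14$ and $\alpha=\eta/\delta^2$. The step is strictly feasible, and*

$$w_1^+\ge(1-\alpha)w_1+\alpha(1-\eta),\qquad\delta_+^2\le\delta^2-\eta/2.$$

(ii) *Let $0<\omega\le\min(w_1,1)$, $0<\alpha\le\omega^2/2$ and $\alpha^2\delta^2\le\omega/2$. The step is strictly feasible, $\delta_+\le\delta$, and*

$$G^+(\xi)\le G\Bigl(\frac{\xi}{1-\alpha}\Bigr)+\frac{2\alpha^2\delta^2}{\omega^2}.\tag{8}$$

*Proof.* Lemma 1 applies in both cases.

(i) The first inequality is (6). We have $\|\alpha\tilde D\|_1\le2\eta\le\frac12$, and $\psi(1+x)\le x^2/2$ for $|x|\le\frac12$. Convexity of $\operatorname{Tr}\psi$ gives

$$\delta_+^2\le(1-\alpha)\delta^2+\alpha\operatorname{Tr}\psi(I+\alpha\tilde D)\le\delta^2-\eta+2\eta^3.$$

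(ii) Take $f(w)=\psi(1+(w-1)/\xi)$. Then $|f'|\le\omega^{-2}$ on $[\omega/2,\infty)$, and $S\succeq\frac\omega2I$. By convexity,

$$\operatorname{Tr}f(S)\le\operatorname{Tr}f\bigl((1-\alpha)V^2+\alpha I\bigr)+\alpha^2\langle f'(S),\tilde D\rangle,$$

which proves (8). For $\xi=1$ we get $\delta_+^2\le(1-\alpha+2\alpha^2/\omega^2)\delta^2\le\delta^2$. $\square$

**REMARK 3.** The constant $\frac12$ cannot be obtained from a decrease of $\delta^2$ guaranteed at every step. Let $n=2$, $\delta\to\infty$, $X=Y=V$ diagonal, $w_1=1/(2\delta)$ and $E=\delta e_1e_1^T$. Then $D_X\perp D_Y$, so some skew-symmetric $L$ produces this direction.

For $\alpha=a/\delta^2$, the quantity $\frac14(w_1+w_2)$ falls by at most $(1+o(1))a$. By convexity, $1/(4w_1)$ falls by at most $a-(1-o(1))a^2$, and $1/(4w_2)=o(1)$. Thus no step size lowers $\delta^2$ by more than $1+o(1)$, whereas Theorem 7 gives an average decrease of $2-o(1)$.

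## 3. THE ALGORITHM AND ITS WORST-CASE ANALYSIS

### 3.1. The algorithm

We consider the method of [1]. The step size may change from one step to the next, but it must preserve strict feasibility.

> **Input:** $\epsilon>0$, $\theta\in(0,1)$, $\tau\ge1$, $\mu=\mu^0$, and a strictly feasible $(X,Y)$ with $\delta\le\tau$.
>
> **While** $n\mu\ge\epsilon$:
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\delta\ge\tau$: solve (4), choose $\alpha>0$, and set $(X,Y):=(X,Y)+\alpha(\Delta X,\Delta Y)$.

Consecutive iterates of an inner loop are indexed by $k=0,1,\dots$. We measure progress by

$$\xi_0=1,\qquad\xi_{k+1}=\frac{\xi_k}{1-\alpha_k},\qquad\text{so that}\quad\xi_{k+1}-\xi_k=\alpha_k\xi_{k+1}.$$

After a full step we put $\xi=\infty$.

### 3.2. The smallest eigenvalue

The next lemma allows us to choose step sizes according to (7) instead of (6).

**LEMMA 4.** *For $A\ge1$ and $0<\beta\le1$ there is $\omega\in(0,\beta/2]$, depending only on $A$ and $\beta$, with the following property. Let $\Lambda\ge\omega^{-3}$. Suppose that the iterates $0,\dots,N$ are strictly feasible and satisfy*

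$$\delta_0^2\le\Lambda,\qquad w_{1,0}\ge\beta,\qquad\alpha_k\le A/\Lambda\quad(k<N),\qquad w_{2,k}\ge\beta\quad(k\le N).$$

*Then $w_{1,k}\ge\omega$ and $\delta_k\le\delta_0$ for all $k\le N$.*

*Proof.* The symbols $O$ and $o$ refer to $\omega\to0$ and depend only on $A$ and $\beta$. By Lemma 2(ii), $\delta$ does not increase as long as $w_1\ge\omega$. So suppose that $N$ is the first index with $w_{1,N}<\omega$.

*Step 1: a window of iterations.* By (6), $w_{1,k+1}\ge\min(w_{1,k},1)-A\alpha_k$ for $k<N$. Renumber the iterates so that $0$ is the last index before $N$ with $w_1\ge2\omega$. Then

$$\omega\le w_{1,k}\le3\omega\quad(0\le k<N),\qquad\sum_{0\le k<N}\alpha_k\ge\omega/A.$$

Put $v=\sqrt{w_{1,0}}$ and $h_k=\alpha_k\sqrt\Lambda/v$. Each $h_k$ is $O(\omega)$, and their sum tends to infinity. Hence there is $l\le N$ with

$$36A+1\le\sum_{k<l}h_k\le36A+2.\tag{9}$$

We shall prove $w_{1,l}>w_{1,0}$, which contradicts the choice of the indices $0$ and $N$. By invariance we may assume

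$$X_0=Y_0=V=\operatorname{diag}(v,v_2,\dots,v_n),\qquad v_i\ge\sqrt\beta\quad(i\ge2).$$

*Step 2: the scaling depends on one parameter.* Since $\|\alpha_kD_X\|\le2h_kv$, we have $(1-4h_k)X_k\preceq X_{k+1}\preceq(1+4h_k)X_k$, and likewise for $Y_k$. By (9), both $X_k$ and $Y_k$ lie between positive constant multiples of $V$ for $k\le l$.

Testing $D_kY_kD_k=X_k$ on eigenvectors of $D_k$ shows that the eigenvalues of $D_k$ lie between positive constants. Therefore $\Delta X_k$ and $\Delta Y_k$ are $O(\sqrt\Lambda)$, and

$$X_k=V+O(v),\qquad Y_k=V+O(v).\tag{10}$$

Insert (10) in $D_kY_k=X_kD_k^{-1}$ and add the transposed equation. This gives

$$V(D_k-D_k^{-1})+(D_k-D_k^{-1})V=O(v).$$

Hence $D_k-D_k^{-1}$ is within $O(v)$ of a multiple of $e_1e_1^T$. A Lipschitz scalar function acts on symmetric matrices as a Lipschitz map for the Frobenius norm, with the same constant [3]. Applying the inverse of $d\mapsto d-1/d$, we get

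$$D_k=P(s_k)+O(v),\qquad P(s)=\operatorname{diag}(e^s,1,\dots,1),\qquad s_k=O(1).\tag{11}$$

The corresponding estimates hold for the powers $-1$ and $\pm\frac12$.

Let $x_k$ and $y_k$ be the $(1,1)$ entries of $X_k$ and $Y_k$. Both have order $v$. The $(1,1)$ entry of $D_kY_k=X_kD_k^{-1}$ reads $e^{s_k}y_k=e^{-s_k}x_k+O(v^2)$. So we may take $s_k=\frac12\log(x_k/y_k)$ in (11).

*Step 3: a model system.* Let

$$H=\Lambda^{-1/2}\operatorname{diag}(0,v_2^{-1}-v_2,\dots,v_n^{-1}-v_n),$$

so that $\|H\|\le2$. For $s\in\mathbb R$ and $P=P(s)$, let $Z(s)$ be the solution of $Z+PL(Z)P=H$, which exists and is unique by monotonicity. Put

$$Z^X=P^{-1/2}ZP^{-1/2},\qquad Z^Y=P^{1/2}L(Z)P^{1/2}.$$

These two matrices have sum $H$ and a nonnegative inner product. Their norms are therefore at most $2$, and their inner product is at most $1$. Define $\phi(s)=Z^X_{11}=-Z^Y_{11}$.

The symmetric form $\langle Z,L(Z')\rangle+\langle Z',L(Z)\rangle$ is positive semidefinite. By the Cauchy–Schwarz inequality, its value at $Z(s),Z(s')$ has modulus at most $2$. The $(1,1)$ entries contribute $-2\cosh(s-s')\phi(s)\phi(s')$ to this value. All other entries together contribute at most $8e^{|s-s'|/2}$ in modulus. Hence

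$$|\phi(s)\phi(s')|\le10e^{-|s-s'|/2}.$$

Choose $s'$ with $|\phi(s')|\ge\frac12\sup|\phi|$. Then $\phi(s)^2\le20e^{-|s-s'|/2}$ for all $s$, and so

$$\int_{\mathbb R}|\phi(s)|\,ds\le8\sqrt{20}<36.\tag{12}$$

*Step 4: the iterates follow the model.* For bounded $s$ and any $Z$, monotonicity gives

$$\|Z\|+\|L(Z)\|=O\bigl(\|Z+P(s)L(Z)P(s)\|\bigr).$$

In particular, $\phi$ has Lipschitz constant $O(1)$ on a bounded interval containing all $s_k$. By (10), $Y_k^{-1}-X_k=\sqrt\Lambda H+O(1/v)$, and $1/v=O(v\sqrt\Lambda)$. Comparing (4) with the model system and using (11), we obtain

$$\Delta X_k=\sqrt\Lambda\,\bigl(Z(s_k)+O(v)\bigr),\qquad\Delta Y_k=\sqrt\Lambda\,\bigl(L(Z(s_k))+O(v)\bigr).\tag{13}$$

Thus the increments of $\log x_k$ and $\log y_k$ are, respectively,

$$h_k\Bigl(\pm\frac{v}{\sqrt{x_ky_k}}\,\phi(s_k)+o(1)\Bigr).$$

Adding them and using (9) gives $x_ky_k=v^2(1+o(1))$. Subtracting them then gives $s_{k+1}-s_k=h_k(\phi(s_k)+o(1))$. By (12),

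$$\sum_{k<l}h_k\phi(s_k)^2=\int_{s_0}^{s_l}\phi(s)\,ds+o(1)\le36+o(1).\tag{14}$$

*Step 5: the smallest eigenvalue grows.* Fix $k<l$, and let $V_k$, $M$, $E$ and $\alpha$ belong to this step. Let $g$ be a unit eigenvector for the smallest eigenvalue of $V_k$. Put $m=g^TMg$, which has order $v$, and $\nu=g^TEg$.

The quadratic form of $V_k$ takes the value $x_k=O(v)$ at the vector $D_k^{1/2}e_1=e^{s_k/2}e_1+O(v)$. The second eigenvalue of $V_k$ is at least $\sqrt\beta$. Hence $g=\pm e_1+o(1)$, and (13) yields

$$\nu=\sqrt\Lambda\,\bigl(\phi(s_k)+o(1)\bigr).$$

Since $M^2\succeq(1-\alpha)V_k^2+\alpha I$, the eigenvalues of $M$ on $g^\perp$ are at least $\sqrt\beta$. Also $\alpha\|E\|\le\sqrt\beta/4$. Bounding the off-diagonal terms by the arithmetic–geometric mean inequality gives, relative to $\mathbb Rg\oplus g^\perp$,

$$M\pm\alpha E\succeq\operatorname{diag}\bigl(m-\gamma\pm\alpha\nu,\ \tfrac12\sqrt\beta\,I\bigr)\succ0,\qquad\gamma=\frac{4\alpha^2\Lambda}{\sqrt\beta}=O(\alpha).$$

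The smallest eigenvalue of a product of two positive definite matrices is monotone in each factor. As $m^2<\beta/4$, it follows that

$$w_{1,k+1}\ge(m-\gamma)^2-\alpha^2\nu^2\ge w_{1,k}+\alpha_k\bigl(1-A\phi(s_k)^2-o(1)\bigr).$$

Summing and using (9) and (14), we find $w_{1,l}-w_{1,0}\ge v\Lambda^{-1/2}(1-o(1))>0$. $\square$

### 3.3. The step sizes

Suppose that $\delta_k^2\approx\Lambda q(\xi_k)$, that $\bar w$ starts at $b$, and that we choose $\frac12\alpha_k\delta_k^2\approx u(\xi_k)$. By (7), $\bar w$ stays positive as long as $\int_1^\xi u<b+\xi-1$. This motivates the following three triples $(q,b,u)$, which we call *plans*. The parameter $\rho$ ranges over a fixed interval $[0,\bar\rho]$.

| plan | $q(\xi)$ | $b$ | $u(\xi)$ |
|---|---|---|---|
| I | $1/\xi$ | $0$ | $1$ |
| II | $\dfrac1{\xi(\xi+\rho)}$ | $1+\rho$ | $\max\Bigl\{1,\dfrac{\xi_*\sqrt{\xi_*+\rho}}{\xi\sqrt{\xi+\rho}}\Bigr\}$ |
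| III | $\dfrac1{\xi(\xi+\rho)}$ | $0$ | $1$ |

In plans I and III put $\xi_*=1$. In plan II, let $\xi_*>1$ solve

$$\int_1^{\xi_*}\frac{d\xi}{\xi\sqrt{\xi+\rho}}=\frac{\sqrt{\xi_*+\rho}}{\xi_*}.\tag{15}$$

The left side increases from $0$ and the right side decreases to $0$. So the solution is unique and depends continuously on $\rho$. Define

$$\pi(\xi)=\frac{q(\xi)}{2\xi u(\xi)^2},\qquad C(\xi)=\int_1^\xi\pi u.$$

In each plan, $\pi$ is nonincreasing and is constant on $[1,\xi_*]$. Also $u\ge1$, with $u=1$ beyond $\xi_*$. Together with (15), this gives

$$\int_1^\xi u\le b+\xi-1,\quad\text{with equality for }\xi\ge\xi_*.\tag{16}$$

On bounded intervals, $q$, $u$ and $\pi$ are Lipschitz and lie between positive constants, uniformly in $\rho$. Moreover $q(\xi)\le1/\xi$ and $C(\infty)-C(\xi)\le1/(2\xi)$. All estimates below are therefore uniform in $\rho$.

**LEMMA 5.** *Fix $\eta\in(0,\frac14]$ and $\Xi>1$, take a plan, and let $\Lambda\to\infty$. Suppose that the starting point satisfies*

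$$w_1\ge(1-3\eta)b+\eta,\qquad G(\xi)\le\Lambda\bigl(q(\xi)+o(1)\bigr)\ \text{ uniformly on }[1,\Xi].$$

*Use the step sizes*

$$\alpha_k=\frac{2(1-3\eta)\,u(\xi_k)}{\Lambda\,q(\xi_k)}$$

*up to the first index with $\xi_k>\Xi$. All these iterates are strictly feasible and satisfy*

$$\delta_k^2\le\Lambda\bigl(q(\xi_k)+o(1)\bigr),\qquad k=\Lambda\Bigl(\frac{C(\xi_k)}{1-3\eta}+o(1)\Bigr).$$

*Proof.* The formula for $k$ is the Riemann sum $k=\sum_{j<k}(\xi_{j+1}-\xi_j)/(\alpha_j\xi_{j+1})$.

Put $\beta=\eta/2$. Assume inductively that the iterates $0,\dots,k$ are strictly feasible with $w_2\ge\beta$. Lemma 4, with $2\Lambda$ in place of $\Lambda$, gives a constant $\omega>0$ such that $w_{1,j}\ge\omega$ and $\delta_j^2\le2\Lambda$ for $j\le k$. Iterating (8), with $G$ taken at the starting point, we get

$$\delta_j^2\le G(\xi_j)+\frac2{\omega^2}\sum_{i<j}\alpha_i^2\delta_i^2\le\Lambda\bigl(q(\xi_j)+o(1)\bigr),$$

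because $\alpha_i\delta_i^2=O(1)$ and $\sum_{i<j}\alpha_i\le\log\xi_j$.

If $\xi_k\le\Xi$, the next step is strictly feasible by Lemma 2(ii). For $j\le k$, inequality (7) gives

$$\xi_{j+1}\bar w_{j+1}\ge\xi_j\bar w_j+(\xi_{j+1}-\xi_j)\bigl(1-(1-3\eta)u(\xi_j)-o(1)\bigr).$$

Summing and using (16), we obtain

$$\xi_{k+1}\bar w_{k+1}\ge\eta+3\eta(\xi_{k+1}-1)-o(1).$$

The error term does not depend on $k$. Hence $w_{2,k+1}\ge\bar w_{k+1}\ge\beta$ for large $\Lambda$, and the induction continues. $\square$

### 3.4. The worst-case problem

Let $n\ge3$ and $r=n-2$. Define

$$L(X)=X-\sqrt{2/r}\,\Bigl(\sum_{i\ge3}X_{ii}\Bigr)(e_1e_2^T+e_2e_1^T),\qquad Q=\operatorname{diag}(-2,2,0,\dots,0).\tag{17}$$

This map is monotone, since

$$\langle X,L(X)\rangle\ge\Bigl(\sqrt2\,X_{12}-r^{-1/2}\sum_{i\ge3}X_{ii}\Bigr)^2.$$

For real $p,t$ and $a=t\sqrt{r/2}$, the pair

$$X=\begin{pmatrix}p+1&a\\a&p-1\end{pmatrix}\oplus tI_r,\qquad Y=\begin{pmatrix}p-1&-a\\-a&p+1\end{pmatrix}\oplus tI_r\tag{18}$$

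satisfies $Y=L(X)+Q$. Furthermore,

$$XY/\mu=wI_2\oplus zI_r,\qquad w=\frac{p^2-1-a^2}{\mu},\qquad z=\frac{t^2}{\mu}.$$

The pair is strictly feasible exactly when $p,t,w>0$. All positive values of $w$ and $z$ occur, so the family contains the centers. Its proximity is given by $\delta^2=2\psi(w)+r\psi(z)$.

Vary $p$ and $t$ according to

$$2t\,\Delta t=\mu(1-z),\qquad2p\,\Delta p-rt\,\Delta t=\mu(1-w).$$

The resulting direction satisfies $\Delta X\,Y+X\,\Delta Y=\mu I-XY$. Scaling and symmetrizing this equation gives (4), so this is the NT direction. The iterates therefore stay in the family (18), and

$$z^+=(1-\alpha)z+\alpha+\alpha^2\psi(z),\qquad w^+=(1-\alpha)w+\alpha-\alpha^2\Bigl(\frac r2\psi(z)-\chi\Bigr).\tag{19}$$

Here $\chi=(\Delta p)^2/\mu$. Since $p>1$,

$$0\le\chi\le\mu\bigl(|1-w|+r|1-z|\bigr)^2.\tag{20}$$

**LEMMA 6.** *Fix $\Xi>1$, take a plan, and let $\Lambda\to\infty$. Start from a strictly feasible point (18) with $w_0\le b+o(1)$, $z_0>1$, $\mu(rz_0)^2=o(1)$ and*

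$$r\psi\Bigl(1+\frac{z_0-1}{\xi}\Bigr)\ge\Lambda\bigl(q(\xi)-o(1)\bigr)\ \text{ uniformly on }[1,\Xi].$$

*Take any positive step sizes that preserve strict feasibility. Up to the first index with $\xi_k>\Xi$, the steps have size $O(\Lambda^{-1/2})$, and*

$$\delta_k^2\ge\Lambda\bigl(q(\xi_k)-o(1)\bigr).$$

*For those of these indices with $\xi_k\ge\xi_*$, also $k\ge\Lambda(C(\xi_k)-o(1))$.*

*Proof.* Here $w_k$ and $z_k$ denote the values of $w$ and $z$ at iterate $k$. We show inductively that

$$w_k\le b+2,\qquad1+\frac{z_0-1}{\xi_k}\le z_k\le z_0.$$

These bounds give the estimate for $\delta_k$, and by (20) they give $\chi=o(1)$. If $\xi_k\le\Xi$, then (19) yields

$$0<w_{k+1}\le(1-\alpha_k)w_k+\alpha_k-\tfrac12(1-o(1))\alpha_k^2\Lambda q(\xi_k).\tag{21}$$

This forces $\alpha_k=O(\Lambda^{-1/2})$. The bounds for $k+1$ now follow from (21) and (19), using $0\le\psi(z)\le z-1$ for $z\ge1$.

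Put $\ell_j=\frac12\xi_j\alpha_j^2\Lambda q(\xi_j)$. Multiplying (21) by $\xi_{k+1}$ and summing gives, for each index $k$ under consideration,

$$\sum_{j<k}\ell_j\le b+\xi_k-1+o(1).$$

Since $\pi$ is nonincreasing, summation by parts yields

$$\sum_{j<k}\pi(\xi_j)\ell_j\le\pi(1)b+\int_1^{\xi_k}\pi+o(1).$$

For $\xi_k\ge\xi_*$ the right side equals $C(\xi_k)+o(1)$. This follows from (16), because $\pi$ is constant on $[1,\xi_*]$ and $u=1$ afterwards.

Finally let $\kappa_j=\Lambda\alpha_jq(\xi_j)/(2u(\xi_j))$. Then

$$\kappa_j=\Lambda(1-\alpha_j)(\xi_{j+1}-\xi_j)\,\pi(\xi_j)u(\xi_j),\qquad\kappa_j^2=\Lambda\pi(\xi_j)\ell_j.$$

Summing the inequalities $1\ge2\kappa_j-\kappa_j^2$ gives $k\ge\Lambda\bigl(2C(\xi_k)-C(\xi_k)-o(1)\bigr)$. $\square$

### 3.5. Iteration bounds

**THEOREM 7.** *Let $1\le\tau\le\delta_0$ and $\delta_0\to\infty$.*

(a) *There is a rule for step sizes in $(0,1]$ that takes every strictly feasible point of proximity $\delta_0$ to proximity below $\tau$ in at most*

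$$\tfrac12(\delta_0^2-\tau^2)+o(\delta_0^2)$$

*NT steps. The error term is uniform in $n$, $\mu$, $\tau$ and the monotone problem.*

(b) *Fix $n\ge3$. For every large $\delta_0$, problem (17) has a value of $\mu$ and a strictly feasible point of proximity $\delta_0$ from which at least*

$$\tfrac12(\delta_0^2-\tau^2)-o(\delta_0^2)$$

*strictly feasible NT steps are needed, whatever positive step sizes are used.*

*Proof.* Use plan I with $\Lambda=\delta_0^2$. For this plan, $C(\xi)=\frac12(1-1/\xi)$.

(a) Fix $\eta\in(0,\frac14]$. Run the following three phases, stopping as soon as $\delta<\tau$.

1. Use $\alpha=1/(4\delta^2)$ while $w_1<\eta$. By Lemma 2(i), $\delta$ decreases and $w_1$ gains at least $1/(8\Lambda)$ per step. This takes at most $8\eta\Lambda+1$ steps.
2. Now $G(\xi)\le\Lambda/\xi$. Use the steps of Lemma 5 with $\Xi=\eta^{-2}$. As long as the loop continues, $\tau^2\le\Lambda(1/\xi_k+o(1))$. So this phase takes at most $\frac{\Lambda-\tau^2}{2(1-3\eta)}+o(\Lambda)$ steps.
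3. Now $\delta^2\le(\eta^2+o(1))\Lambda$. Use $\alpha=\eta/\delta^2$. By Lemma 2(i), at most $(2\eta+o(1))\Lambda$ steps remain.

Letting $\eta$ tend to zero slowly enough proves (a).

(b) Take $\mu=\Lambda^{-3}$ and $w_0=\Lambda^{-1/2}$. Choose $z_0>1$ with $2\psi(w_0)+r\psi(z_0)=\Lambda$. Then $rz_0=(4+o(1))\Lambda$, and Lemma 6 applies for each fixed $\Xi$.

If the loop stops at an index $k$ before $\xi$ exceeds $\Xi$, then $\tau^2\ge\Lambda(1/\xi_k-o(1))$. Hence $k\ge\frac12(\Lambda-\tau^2)-o(\Lambda)$. Otherwise the loop takes at least $\frac12\Lambda(1-1/\Xi-o(1))$ steps. Since $\Xi$ is arbitrary, (b) follows. $\square$

**THEOREM 8.** *Fix $\tau\ge1$ and $\bar\theta<1$, and let $0<\theta\le\bar\theta$ with $n\theta^2\to\infty$. Start the algorithm at the $\mu^0$-center and allow step sizes in $(0,1]$. The following bounds hold uniformly over all inner loops of the run.*

(a) *There is a step-size rule under which, on every monotone problem, each inner loop takes at most $(1+o(1))c(\theta)n$ steps.*

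(b) *On problem (17) with $\mu^0\le n^{-3}$, each inner loop takes at least $(1-o(1))c(\theta)n$ steps, whatever the step sizes.*

(c) *On the same problem, if every step size minimizes $\delta_+$, each inner loop takes at least $(1-o(1))\tilde c(\theta)n$ steps. Moreover, $\tilde c(\theta)>c(\theta)$.*

*Proof.* Put $\rho=\theta/(1-\theta)$ and $\Lambda=n\rho^2/4$, so that $\Lambda\to\infty$. In plans II and III,

$$n\psi(1+\rho/\xi)=\Lambda q(\xi).$$

*The constants.* In plan II put $\zeta=\rho/\xi_*=\sinh^2\sigma$. The substitution $\rho/\xi=\sinh^2s$ turns (15) into the equation for $\sigma$ in (3). By (16),

$$C(\infty)=\frac1{2\xi_*^2}+\int_{\xi_*}^\infty\frac{d\xi}{2\xi^2(\xi+\rho)}=\frac{\zeta^2+\zeta-\log(1+\zeta)}{2\rho^2}.$$

Thus $\Lambda C(\infty)=c(\theta)n$. In plan III,

$$\Lambda C(\infty)=\frac n8\bigl(\rho-\log(1+\rho)\bigr)=\tilde c(\theta)n.$$

The integrand of $C$ is $q/(2\xi u)$, and in plan II we have $u>1$ on $[1,\xi_*)$. Hence $c<\tilde c$. In both plans $C(\infty)$ is bounded away from zero, so an error $o(\Lambda)$ is a relative error $o(1)$.

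*The two ends of an inner loop.* Before an update, $\delta\le\tau$. Just after it, the eigenvalues $w_i$ therefore lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(w_i-1-\rho)^2=O(1)$. Taylor's formula, with $\psi'(1+\rho/\xi)=O(\rho)$, gives

$$G(\xi)=\Lambda q(\xi)+O(\rho\sqrt n+1)=\Lambda\bigl(q(\xi)+o(1)\bigr).\tag{22}$$

The sum $\sum_i(w_i-1)$ equals $n\rho+O(\sqrt n)$ at the beginning of the loop and is $O(\sqrt n)$ at its end. By (5), for any step sizes in $(0,1]$, the final value of $\xi$ satisfies

$$1/\xi_{\rm end}=O(\Lambda^{-1/2}).\tag{23}$$

(a) Fix $\eta\in(0,\frac14]$. Assume that $w_1\ge1-2\eta$ before the update, which is true at the center. After the update,

$$w_1\ge(1-2\eta)(1+\rho)\ge(1-3\eta)(1+\rho)+\eta.$$

By (22), we may use the steps of Lemma 5 with plan II and $\Xi=\eta^{-2}$. We then finish with the steps $\alpha=\eta/\delta^2$. The total number of steps is at most

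$$\frac{c(\theta)n}{1-3\eta}+(2\eta+o(1))\Lambda.$$

By Lemma 2(i), $\xi(1-\eta-w_1)$ does not increase during the finishing steps. So (23) gives $w_1\ge1-2\eta$ at the end of the loop, and the argument repeats for the next update. Letting $\eta\to0$ slowly proves (a).

(b) At the beginning of each loop, $w=O(1)$ and $z-1=\rho+O(n^{-1/2})=\rho(1+o(1))$. By (19) and (20), throughout the loop $w$ stays bounded, $z$ stays between $1$ and its initial value, and $\chi=O(1/n)$. In particular,

$$w^+\le(1-\alpha)w+\alpha\bigl(1+O(1/n)\bigr).$$

By (23), the loop ends with $w\le1+o(1)$. Consequently every loop begins with $w\le1+\rho+o(1)$, and Lemma 6 applies with plan II. For each fixed large $\Xi$, the loop cannot stop before $\xi$ exceeds $\Xi$, so it takes at least $\Lambda(C(\Xi)-o(1))$ steps. Letting $\Xi\to\infty$ proves (b).

(c) Consider the first step of a loop. By Lemma 6, all feasible step sizes are $O(\Lambda^{-1/2})$. The function $\delta_+^2$ decreases at $\alpha=0$ and tends to infinity at the end of the feasible interval. Its minimizer therefore satisfies

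$$r\psi'(z^+)\frac{dz^+}{d\alpha}+2\psi'(w^+)\frac{dw^+}{d\alpha}=0.$$

By (19), the first term has modulus of order $n\rho^2$, that is, of order $\Lambda$, while $dw^+/d\alpha=O(\sqrt\Lambda)$. Hence $|\psi'(w^+)|\to\infty$, which means $w^+=o(1)$. We still have $z^+-1=\rho(1+o(1))$. Apply Lemma 6 with plan III from this point, and conclude as in (b). $\square$

The restriction $\mu^0\le n^{-3}$ is only a normalization, since rescaling $Q$ gives any other value of $\mu^0$. The number $J$ of barrier updates is the least integer with $n\mu^0(1-\theta)^J<\epsilon$, whatever the step sizes. Under the assumptions of Theorem 8, the best worst-case bound for the whole algorithm is therefore $(1+o(1))c(\theta)nJ$.

**REMARK 9.** The same constants hold for semidefinite programming, the setting of [8]. The upper bounds use only that the pairs $(Z,L(Z))$ form a subspace of dimension $n(n+1)/2$ on which the inner product of the two components is nonnegative. For the lower bounds, replace the $2\times2$ blocks in (18) by

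$$\begin{pmatrix}1&a\\a&p\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}p&-a\\-a&1\end{pmatrix}.$$

Differences of the matrices $X$ are then orthogonal to differences of the matrices $Y$, so these pairs satisfy the linear constraints of a primal-dual pair of programs. Recursion (19) holds with $w=(p-a^2)/\mu$ and $\chi=0$. Thus the lack of orthogonality in SDLCP, noted in [1], does not affect the leading term.

## 4. CONCLUSION AND OPEN QUESTIONS

For large initial proximity, the factor $24/5$ in the recentering bound of [1] can be lowered to $1/2$ and no further, even for matrices of order three. Under the assumptions of Theorem 8, the coefficient $6\theta^2/(5(1-\theta))$ of $n$ can be lowered to $c(\theta)$ and no further. The function $c$ grows only like $\frac18\log^2\frac1{1-\theta}$, while exact line search keeps the factor $1/(1-\theta)$.

Several questions remain open. Our asymptotic results do not cover small updates with $n\theta^2$ bounded. For exact line search we have proved only a lower bound, and we do not know whether $\tilde c(\theta)$ is its worst-case constant. We have also not determined the cost of recentering for $n=2$.
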